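# On Supremal Conditionally Controllable Sublanguages of Specifications with Unbounded Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komenda, Masopust and van Schuppen obtained the supremal conditionally controllable sublanguage of a regular specification as a product of local supervisors, under an inclusion hypothesis. We drop the hypothesis and pass to infinite-state specifications. The plants are finite. The specification is a product of a coordinator part and local parts, each marked by a deterministic automaton with unbounded counters, no zero tests, and an upward-closed marking. We prove that every word of the supremal sublanguage is retained by a finite-state coordinator, and that the sublanguage is always recursive. With the system as part of the input, membership is decidable if only the coordinator part has counters, or if all parts are prefix-closed. With one local counter and one non-prefix-closed regular part, it is undecidable.

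**Keywords:** Discrete-event system, coordination control, conditional controllability, Petri net, well-quasi-order.

## 1. Introduction

In coordination control, a plant composed of synchronized automata is controlled by local supervisors that share the events of a coordinator, see Komenda and van Schuppen (2008). Only conditionally controllable languages can be enforced in this architecture. The basic synthesis task is therefore to find the supremal conditionally controllable sublanguage, $\sup\mathrm{cC}$, of a specification.

Komenda, Masopust and van Schuppen (2012) compute a supervisor for the coordinator and then one for each subsystem. Their main theorem states that the product of the local supervisors is $\sup\mathrm{cC}$, provided that none of them removes a word allowed by the coordinator's supervisor. The journal version, Komenda et al. (2015, Theorem 6), leaves the general computation open. The hypothesis was replaced by nonconflictingness together with a controllability condition in Komenda et al. (2014, Theorem 4). In Komenda et al. (2016, Theorem 3), it is replaced by nonconflictingness with a second supervisor for the coordinator, which covers the prefix-closed case. All these papers concern regular specifications, and these cannot express, for instance, that an unbounded buffer never underflows.

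This paper uses none of these hypotheses and no observer property. The plants remain finite, but the specification is a product of languages of *counter generators*. These include finite automata, as well as Petri nets with distinctly labeled transitions under the weak marking studied by Giua and DiCesare (1995). The results are the following.

1. For every instance there is a constant $\kappa$ such that each $w\in\sup\mathrm{cC}$ is retained by a coordinator with at most $|w|+\kappa$ states (Theorem 8). Hence $\sup\mathrm{cC}$ is always a recursive language (Theorem 13).
2. If only the coordinator part of the specification has counters, the supervisors for $\sup\mathrm{cC}$ can be constructed, whether or not the specification is prefix-closed (Theorem 11). This case contains the whole setting of Komenda et al. (2012).
3. If all parts are prefix-closed, membership in $\sup\mathrm{cC}$ is decidable with counters in all parts (Theorem 14), but not in primitive recursive time (Proposition 16).
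4. With one local counter and one non-prefix-closed regular part, membership is $\Sigma^0_1$-complete when the instance is part of the input (Theorem 17). Thus $\kappa$ exists but cannot be computed in general.

Several ideas come from the verification of infinite-state systems. Cutting a tree by a well-quasi-order on sets of configurations is used by Jančar et al. (1999) for trace inclusion and by Degorre et al. (2010) for energy games. Here the sets have to be compared from above and from below at once, in the Egli–Milner order. Theorem 11 combines a subset construction, in the spirit of Miyano and Hayashi (1984), with a theorem of Abdulla et al. (2013). The lower bounds use the budget argument for lossy machines of Mayr (2003) and the representation of several counters in a one-counter net of Hofman and Totzke (2014).

Section 2 introduces counter generators, and Section 3 states the problem. Section 4 treats general specifications, and Section 5 prefix-closed ones. Section 6 proves the lower bounds, and Section 7 concludes. Results taken from the literature are collected at the end.

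## 2. Preliminaries and definitions

For the basics of supervisory control, see Cassandras and Lafortune (2008). A *generator* $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of a language $M$ is $\overline M$, and $\|$ denotes the synchronous product.

A set $E_u$ of uncontrollable events is fixed. A sublanguage $M$ of a prefix-closed language $L$ is *controllable* with respect to (wrt) $L$ if $\overline M E_u\cap L\subseteq\overline M$. The union of all controllable sublanguages of $M$ is controllable and is denoted by $\sup\mathrm C(M,L)$.

For a finite set $Q$, we order $Q\times\mathbb N^d$ by $(q,m)\le(q',m')$ if $q=q'$ and $m\le m'$ componentwise. The upward and downward closures of a set $X$ are ${\uparrow}X$ and ${\downarrow}X$. An upward-closed set is always given by its finitely many minimal elements.

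**Definition 1.** A *counter generator* $A$ with $d\ge0$ counters consists of a finite set $Q$ of control states, an initial *configuration* in $Q\times\mathbb N^d$, an upward-closed set of *marked* configurations, and at most one *rule* $(q',z,U)$ for each control state $q$ and event $a$. Here $q'\in Q$, $z\in\mathbb Z^d$, and the *guard* $U\subseteq\mathbb N^d$ is upward closed with $U+z\subseteq\mathbb N^d$. If $m\in U$, we put $(q,m)\cdot a=(q',m+z)$. In all other cases $(q,m)\cdot a$ is undefined.

The notation extends to words. The language $L(A)$ consists of the words defined from the initial configuration, and $L_m(A)$ of those leading to a marked configuration. Generators are the case $d=0$, and the product of a counter generator with a generator is a counter generator. Since guards are upward closed, counter generators are *monotone*: if $x\le c$ and $x\cdot s$ is defined, then $c\cdot s$ is defined and $x\cdot s\le c\cdot s$.

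## 3. Coordination control synthesis

Let $G_1,\dots,G_n$ be generators over $E_1,\dots,E_n$. Let the coordinator $G_k$ be a generator over a set $E_k$ containing every event shared by two subsystems. Events outside $E_k$ are *private*. We treat the coordinator as component $0$ and put
$$I=\{0,\dots,n\},\qquad E_{0+k}=E_k,\qquad L_0=L(G_k),$$
$$E_{i+k}=E_i\cup E_k,\qquad L_i=L(G_i\|G_k)\qquad(i\ge1).$$
The projections onto $E_{i+k}$ and onto $E_k$ are denoted by $P_{i+k}$ and $P$, whatever their domain.

**Problem 2.** For $i\in I$, let $A_i$ be a counter generator over $E_{i+k}$ with $K_i=L_m(A_i)\subseteq L_i$. Determine the union $\sup\mathrm{cC}$ of all conditionally controllable sublanguages (Definition 3) of $K=\|_{i\in I}K_i$. ⋄

Every regular conditionally decomposable specification, that is, one with $K=\|_{i\ge1}P_{i+k}(K)$, has this form with $K_i=P_{i+k}(K)$ and no counters. Nothing is assumed about $\overline K$.

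Let $C_i$, $c_i$ and $F_i$ be the set of configurations, the initial configuration and the set of marked configurations of $A_i$. Let $C$ be the disjoint union of the $C_i$, and let $F=\bigcup_iF_i$.

After taking a product with the plant, we may assume that $L(A_i)\subseteq L_i$ and that the control state of $A_i$ records the plant state. Let $\mathrm{Un}(x)$ be the set of uncontrollable events enabled in the plant state recorded in $x\in C$. It depends only on the control state. For $s\in L(A_i)$ and $u\in E_u$, we have $su\in L_i$ if and only if $u\in\mathrm{Un}(c_i\cdot s)$.

### 3.1 Conditional controllability

**Definition 3** (Komenda et al., 2012). A language $M\subseteq K$ is *conditionally controllable* if $P(M)$ is controllable wrt $L_0$ and, for $i\ge1$, $P_{i+k}(M)$ is controllable wrt $L(G_i)\|\overline{P(M)}$.

Suppose that $P(M)$ is controllable wrt $L_0$, and let $s\in\overline{P_{i+k}(M)}$ and $u\in E_u$. Then $P(su)\in L_0$ if and only if $P(su)\in\overline{P(M)}$. Hence $M$ is conditionally controllable if and only if $P_{i+k}(M)$ is controllable wrt $L_i$ for every $i\in I$.

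### 3.2 Consistent coordinator languages

**Definition 4.** For $H\subseteq E_k^*$ and $i\in I$, let
$$S_i(H)=\sup\mathrm C\big(K_i\cap P^{-1}(H),\,L_i\big).$$
The language $H$ is *consistent* if $P(S_i(H))=H$ for all $i\in I$.

The inclusion $P(S_i(H))\subseteq H$ always holds, and $S_i$ is monotone. Therefore the union of all consistent languages is consistent. We denote it by $M_0$ and put $M_i=S_i(M_0)$, which is also correct for $i=0$.

**Proposition 5.** If $H$ is consistent, then $\|_{i\in I}S_i(H)$ is a conditionally controllable sublanguage of $K$ with projections $S_i(H)$. Moreover, $\sup\mathrm{cC}=\|_{i\in I}M_i$.

*Proof.* Let $s_i\in S_i(H)$. For each $j\neq i$ there is $s_j\in S_j(H)$ with $P(s_j)=P(s_i)$. The private event sets are disjoint, so these words can be interleaved into a word of the product. Thus the projections of the product are the controllable languages $S_i(H)$.

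Conversely, let $M\subseteq K$ be conditionally controllable, and let $H=P(M)$. Then $P_{i+k}(M)\subseteq S_i(H)$ for all $i$. Hence $H$ is consistent, and $M\subseteq\|_iS_i(H)\subseteq\|_iM_i$. ∎

Every consistent language is contained in $H=\sup\mathrm C(K_0,L_0)$. For $K_i=P_{i+k}(K)$, the local supervisors of Komenda et al. (2012) are the languages $S_i(H)$, and their hypothesis says that this $H$ is consistent. Their theorem is thus the case $M_0=H$. We have to find $M_0$ in general.

The next example shows that this cannot be done by bounding the counters and solving finite-state problems.

**Example 6.** Let $n=1$, $E_k=E_u=\{a,b\}$, $K_0=L_0=\overline{ab^*}$, and $L(G_1)=\overline{e^*a(gb)^*}$. Let $K_1$ consist of the words of $L(G_1)$ with no more $g$'s than $e$'s; one counter suffices. Then $K_1$ is controllable and $P(K_1)=L_0$, so $\sup\mathrm{cC}=K=K_1$.

Any nonempty conditionally controllable $M\subseteq K$ satisfies $\overline{P(M)}=L_0$, so it contains words with arbitrarily many factors $gb$. If $M$ were regular, pumping these factors would leave $K$. Hence $K$ has no nonempty regular conditionally controllable sublanguage. ◁

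## 4. Supremal conditionally controllable sublanguages

For $t\in E_k^*$, consider the configurations that the supremal solution can reach while the coordinator sees $t$:
$$X_t=\{\,c_i\cdot s\mid i\in I,\ s\in\overline{M_i},\ P(s)=t\,\}.$$
Since $P(\overline{M_i})=\overline{M_0}$, this set meets every $C_i$ if $t\in\overline{M_0}$, and it is empty otherwise. It may be infinite.

Let $X\cdot a$ be the set of all defined $x\cdot a$ with $x\in X$. A set $Y\subseteq C$ is *generated by* $Z$ if each of its elements is reached from an element of $Z\cap Y$ by private events without leaving $Y$.

**Lemma 7.** The sets $X_t$ have the following properties.

- (X1) If $x\in X_t$ and $u\in\mathrm{Un}(x)$, then $x\cdot u$ is defined and belongs to $X_{tP(u)}$.
- (X2) Each $x\in X_t$ has a *completion at $t$*, that is, a word $y$ such that $x\cdot y\in F$, $tP(y)\in M_0$, and $x\cdot y'\in X_{tP(y')}$ for every prefix $y'$ of $y$.
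- (X3) $X_\varepsilon$ is generated by $\{c_i\mid i\in I\}$, and $X_{ta}$ is generated by $X_t\cdot a$ for $a\in E_k$.
- (X4) If $t\in M_0$, then $X_t$ meets every $F_i$.

*Proof.* Property (X1) is the controllability of $M_i$. For (X2), write $x=c_i\cdot s$ with $s\in\overline{M_i}$ and $P(s)=t$, and take $y$ with $sy\in M_i$. For (X3), cut a word of $\overline{M_i}$ at its last coordinator event, if it has one. Property (X4) follows from $P(M_i)=M_0$. ∎

### 4.1 Finite-state coordinators

By Example 6, the local supervisors may need infinitely many states to retain even one word. The coordinator never does.

**Theorem 8.** For every instance of Problem 2 there is $\kappa\in\mathbb N$ with the following property. For each $t_0\in M_0$, some generator with at most $|t_0|+\kappa$ states marks a consistent language $H$ such that
$$M_i\cap P^{-1}(t_0)\subseteq S_i(H)\qquad\text{for all }i\in I.$$
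Consequently,
$$\sup\mathrm{cC}=\bigcup_{H\text{ regular and consistent}}\ \|_{i\in I}\,S_i(H).$$

*Proof.* Assume that $M_0\neq\emptyset$, since otherwise there is nothing to prove. For $r,t\in\overline{M_0}$, write
$$r\preceq t\quad\text{if}\quad{\downarrow}X_r\subseteq{\downarrow}X_t\ \text{ and }\ {\uparrow}X_t\subseteq{\uparrow}X_r .$$
Informally, the first inclusion says that the subsystems can do at $t$ whatever they can do at $r$. The second says that each configuration at $t$ can meet its obligations by imitating one at $r$.

The relation compares the downward-closed sets ${\downarrow}X_t$ and $C\setminus{\uparrow}X_t$ by inclusion, so it is a well-quasi-order by Lemma 18. Hence there is a finite set $B\subseteq\overline{M_0}$ such that every $t\in\overline{M_0}$ has some $r\in B$ with $r\preceq t$.

For each $r\in B$ and each of the finitely many minimal elements $x$ of $X_r$, fix a completion $y_{r,x}$ of $x$ at $r$. Let $V_0$ be the prefix closure of the set of all words $rP(y_{r,x})$. It is finite and contains $B$. Put
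$$\kappa=|V_0|,\qquad V=V_0\cup\overline{\{t_0\}}\subseteq\overline{M_0}.$$
Then $|V|\le|t_0|+\kappa$.

Define a generator $R$ with state set $V$, initial state $\varepsilon$, and marked states $V\cap M_0$. Its transition $f(t,a)$ is defined if and only if $ta\in\overline{M_0}$. It equals $ta$ if $ta\in V$, and otherwise it is a fixed $r\in B$ with $r\preceq ta$. In both cases
$$f(t,a)\preceq ta.\tag{1}$$
Let $H=L_m(R)$. We let $R$ ignore private events, that is, $f(t,a)=t$ for private $a$.

Fix $i\in I$ and run $R$ and $A_i$ together on words over $E_{i+k}$. A pair $(t,c)\in V\times C_i$ is *safe* if $c\in{\uparrow}X_t$. A word is *safe* if its run from $(\varepsilon,c_i)$ is defined and visits only safe pairs. By monotonicity and (1), for $t\in V$ and any event $a$,
$$c\ge x\in X_t\ \text{ and }\ x\cdot a\in X_{tP(a)}\quad\Longrightarrow\quad(f(t,a),\,c\cdot a)\text{ is defined and safe.}\tag{2}$$
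Let $N_i$ be the set of safe words in $K_i\cap P^{-1}(H)$.

*Step 1: $\overline{N_i}$ is the set of all safe words.* Prefixes of safe words are safe. Conversely, let a safe word $s$ lead to $(t,c)$. Choose $x\in X_t$ with $x\le c$, and a completion $y$ of $x$ at $t$.

Suppose first that $tP(y)\in V$. Since $V$ is prefix-closed, $R$ moves from $t$ to $tP(y')$ on each prefix $y'$ of $y$. By repeated use of (2), the word $sy$ is safe. It leads to the marked state $tP(y)$ and to the configuration $c\cdot y\ge x\cdot y$, which is marked. Hence $sy\in N_i$.

Otherwise, let $y'$ be the shortest prefix of $y$ with $tP(y')\notin V$. By (2), the word $sy'$ is safe, and it leads to a pair $(r,c')$ with $r\in B$. Then $c'\ge x'$ for a minimal element $x'$ of $X_r$. Since $rP(y_{r,x'})\in V$, the first case applies and gives $sy'y_{r,x'}\in N_i$.

*Step 2: $N_i$ is controllable wrt $L_i$.* Let $s$, $(t,c)$ and $x$ be as above, and let $su\in L_i$ with $u\in E_u$. Then $u\in\mathrm{Un}(c)=\mathrm{Un}(x)$, so $su$ is safe by (X1) and (2). Together with Step 1, this gives $N_i\subseteq S_i(H)$.

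*Step 3: if $v\in E_k^*$ leads $R$ to $t$, then every $x\in X_t\cap C_i$ has a safe word $s$ with $P(s)=v$ and $c_i\cdot s\ge x$.* For $v=\varepsilon$, this follows from (X3).

Assume the claim for $v$, and let $t'=f(t,a)$ and $x\in X_{t'}\cap C_i$. By (1), there is $x''\in X_{ta}$ with $x''\ge x$. By (X3), $x''=x'\cdot ay$, where $x'\in X_t$, the word $y$ is private, and all configurations visited after $a$ lie in $X_{ta}$. Take a safe word $s$ with $P(s)=v$ and $c_i\cdot s\ge x'$. By monotonicity, $c_i\cdot say\ge x''\ge x$, and the configurations visited after $a$ lie in ${\uparrow}X_{ta}\subseteq{\uparrow}X_{t'}$. Thus $say$ is safe, which proves the claim for $va$.

*Step 4: conclusion.* Let $v\in H$. It leads $R$ to a state $t\in M_0$, and (X4) gives $x\in X_t\cap F_i$. The word of Step 3 then belongs to $N_i$. Hence $H\subseteq P(N_i)\subseteq P(S_i(H))$ for every $i$, and $H$ is consistent.

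Finally, let $s\in M_i$ with $P(s)=t_0$. As $\overline{\{t_0\}}\subseteq V$, each prefix $s'$ of $s$ leads to the safe pair $(P(s'),c_i\cdot s')$, and $t_0\in H$. Hence $s\in N_i\subseteq S_i(H)$. The formula for $\sup\mathrm{cC}$ follows from Proposition 5. ∎

### 4.2 Counters in the coordinator specification

In this subsection, $A_1,\dots,A_n$ have no counters, while $A_0$ is arbitrary. A typical instance consists of finite machines connected by unbounded buffers whose events belong to $E_k$. We construct the sets $X_t$.

A *node* is a set $X\subseteq C$ with exactly one element of $C_0$ and at least one element of every other $C_i$, such that $x\cdot u$ is defined and lies in $X$ whenever $x\in X$ and $u\in\mathrm{Un}(x)$ is private. A node is *initial* if it is generated by $\{c_i\mid i\in I\}$, and *marked* if it meets every $F_i$. Each node is described by a part from a finite set together with the counter values of $A_0$.

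For $a\in E_k$, there is an *$a$-edge* from a node $X$ to a node $Y$ if $Y$ is generated by $X\cdot a$, and $x\cdot a$ is defined and lies in $Y$ for all $x\in X$ with $a\in\mathrm{Un}(x)$.

A *position* is a pair $(X,x)$ of a node and one of its elements. It is *final* if $X$ is marked and $x\in F$. A *step* from $(X,x)$ on a private event $a$ leads to $(X,x\cdot a)$, provided that $x\cdot a\in X$. A step on $a\in E_k$ leads to $(Y,x\cdot a)$, provided that there is an $a$-edge from $X$ to $Y$ and $x\cdot a\in Y$.

Let $W$ be the largest set of nodes such that, for all $X\in W$ and $x\in X$:

- (W1) for each $a\in\mathrm{Un}(x)\cap E_k$, some $a$-edge leads from $X$ into $W$;
- (W2) some sequence of steps within $W$ leads from $(X,x)$ to a final position.

It exists because the two conditions are preserved under unions.

**Lemma 9.** The set $W$ is upward closed in the counter values, and its minimal elements are computable.

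*Proof.* Consider the following game. In a position $(X,x)$, Player 1 chooses one of three moves.

1. He names $a\in E_k$ that lies in $\mathrm{Un}(x')$ for some $x'\in X$. Player 0 chooses an $a$-edge from $X$ to a node $Y$, and Player 1 chooses an element of $Y$.
2. He replaces $x$ by any element of $X$.
3. He passes. Player 0 then makes a step or, if the position is final, may stop.

Player 0 loses if she cannot move. She wins if she stops or if moves of the first two kinds occur infinitely often. We show that she wins from $(X,x)$ if and only if $X\in W$.

If $X\in W$, she answers the first move according to (W1). After a pass, she stops if she can, and otherwise follows a shortest sequence given by (W2). The play stays in $W$ and cannot end with infinitely many consecutive passes, so she wins.

Conversely, let $W'$ be the set of nodes of her winning positions. Because of the second move, all positions with a node in $W'$ are winning. A winning strategy visits only winning positions. Its answers to the first move give (W1) for $W'$. The play in which Player 1 always passes must stop, which gives (W2) for $W'$. Hence $W'\subseteq W$.

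Only Player 0 tests or changes the counters. She applies a rule with guard $U$ and vector $z$ by choosing a minimal $g\in U$, subtracting $g$, and adding $g+z$. She tests membership in $F_0$ in the same way. With intermediate control states, a winning sink and a losing sink, this is a Büchi game to which Lemma 19 applies. ∎

**Algorithm 10** (Construction of the supervisors).

1. Compute $W$. If it contains no initial node, return the empty languages.
2. The coordinator starts in the largest initial node of $W$, wrt inclusion.
3. In a node $X$, it enables $a\in E_k$ if some $a$-edge leads from $X$ into $W$. On $a$, it moves to the largest target of such an edge.
4. Supervisor $i$ stores the coordinator's node $X$ and the configuration $x$ of $A_i$, initially $c_i$. It enables an event if that event is a step from $(X,x)$, with the node updated as in item 3. It marks the final positions.

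**Theorem 11.** Consider Problem 2, where $A_1,\dots,A_n$ have no counters. The largest nodes in Algorithm 10 exist, and supervisor $i$ generates $\overline{M_i}$ and marks $M_i$. Hence the product of the marked languages is $\sup\mathrm{cC}$, and its membership and emptiness problems are decidable from the instance.

*Proof.* By (X1) and (X3), the sets $X_t$ with $t\in\overline{M_0}$ are nodes, the node $X_\varepsilon$ is initial, and there is an $a$-edge from $X_t$ to $X_{ta}$ whenever $ta\in\overline{M_0}$. These nodes satisfy (W1) by (X1), and (W2) by (X2) and (X4). So they belong to $W$.

Call a word over $E_{i+k}$ *carried* if it labels a sequence of steps within $W$ that starts in a position $(X,c_i)$ with $X$ initial. Let $N_i\subseteq K_i$ consist of the words carried to a final position. By (W2), $\overline{N_i}$ is the set of all carried words. The language $N_i$ is controllable wrt $L_i$: for private events this follows from the definition of a node, and for coordinator events from (W1) and the definition of an edge.

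Consider a path of edges within $W$ that starts in an initial node, has label $t$, and ends in $Y$. Following the relation "generated by" backwards along the path, we find that
$$\text{each }y\in Y\cap C_i\text{ has a word }s\text{ carried to }(Y,y)\text{ with }P(s)=t.\tag{3}$$
Therefore, for every $i$, the language $P(N_i)$ is the set of labels of such paths that end in a marked node. This set is thus consistent, and $N_i\subseteq M_i$.

Now (3) shows that every path as above satisfies $t\in\overline{M_0}$ and $Y\subseteq X_t$. By induction on $t$, the largest nodes exist, the coordinator generates $\overline{M_0}$, and its node after $t$ is $X_t$.

The words generated by supervisor $i$ are carried, so they lie in $\overline{M_i}$, and those it marks lie in $N_i\subseteq M_i$. The opposite inclusions follow from the definition of $X_t$ and from (X4). ∎

The supervisors need only finite memory and the counters of $A_0$, which they compare with finitely many precomputed thresholds. The case $n=0$ is the monolithic problem, which we need below.

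**Corollary 12.** Given a generator $G$ and a counter generator $A$ with $L_m(A)\subseteq L(G)$, one can construct a counter generator marking $\sup\mathrm C(L_m(A),L(G))$.

*Proof.* Apply Theorem 11 with $n=0$, $G_k=G$ and $A_0=A$. Nodes are single configurations, and the required language consists of the words whose run stays in $W$ and ends in $F_0$. It is empty if $c_0\notin W$. Otherwise, replace the guard of each rule $(q',z,U)$ by the computable upward-closed set $\{m\in U\mid(q',m+z)\in W\}$. ∎

### 4.3 Counters in all specifications

**Theorem 13.** Consider Problem 2 without restrictions.

1. Given the instance and a regular language $H$, one can construct counter generators for the languages $S_i(H)$ and decide whether $H$ is consistent.
2. For every fixed instance, the languages $M_i$ and $\sup\mathrm{cC}$ are recursive.
3. With the instance as part of the input, the questions "$w\in\sup\mathrm{cC}$" and "$\sup\mathrm{cC}\ne\emptyset$" are semi-decidable.

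*Proof.* (1) The language $K_i\cap P^{-1}(H)$ is marked by a counter generator, so Corollary 12 yields $S_i(H)$. The inclusion $H\subseteq P(S_i(H))$ is decidable by Lemma 20.

(2) By Theorem 8, $s\in M_i$ if and only if $s\in S_i(H)$ for some consistent $H$ marked by a generator with at most $|s|+\kappa$ states. There are finitely many such generators, and each can be tested by (1). Proposition 5 gives the claim for $\sup\mathrm{cC}$.

(3) Enumerate all regular languages $H$. Stop at a consistent one with $w\in\|_iS_i(H)$, or at a nonempty consistent one, respectively. This is correct by Theorem 8. ∎

The algorithm in (2) contains the constant $\kappa$. Theorem 17 shows that this dependence on the instance cannot be made effective.

## 5. Supremal prefix-closed languages

For prefix-closed specifications, no constant is needed. The formula below is, in the present notation, that of Komenda et al. (2016, Theorem 3). What we add is that it can be evaluated in the presence of counters.

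**Theorem 14.** Consider Problem 2, where all $K_i$ are prefix-closed. Let $N_i=\sup\mathrm C(K_i,L_i)$ and $\mathrm{Ext}(t)=\overline{\{t\}}\,(E_k\cap E_u)^*\cap L_0$. Then
$$M_0=\{t\in L_0\mid\mathrm{Ext}(t)\subseteq P(N_i)\text{ for all }i\in I\},\qquad M_i=N_i\cap P^{-1}(M_0).$$
Membership in $\sup\mathrm{cC}$ and its emptiness are decidable from the instance.

*Proof.* Let $H$ be the set in the first formula. The language $N_i$ is prefix-closed and contains $M_i$. For $t\in M_0$, controllability gives $\mathrm{Ext}(t)\subseteq\overline{M_0}=P(\overline{M_i})\subseteq P(N_i)$. Hence $M_0\subseteq H$.

If $t'\in\mathrm{Ext}(t)$, then $\mathrm{Ext}(t')\subseteq\mathrm{Ext}(t)$. So $H$ is prefix-closed and controllable wrt $L_0$. It follows that $N_i\cap P^{-1}(H)$ is prefix-closed and controllable wrt $L_i$, and therefore equals $S_i(H)$. Its projection is $H$, because $H\subseteq P(N_i)$. Thus $H$ is consistent, and $H=M_0$.

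The language $\mathrm{Ext}(t)$ is regular, so Corollary 12 and Lemma 20 decide membership. As $\sup\mathrm{cC}$ is prefix-closed, it is nonempty if and only if it contains $\varepsilon$. ∎

## 6. Limits of the computation

A *one-counter net* over $E_k$ has finitely many states, an initial configuration, and finitely many transitions $(p,a,z,p')$ with $z\in\{-1,0,1\}$. It may be nondeterministic. A run must keep the counter nonnegative. The labels of the runs form the prefix-closed *trace language* of the net. A subsystem can hide this nondeterminism in private events.

**Lemma 15.** Given $G_k$ and a one-counter net with trace language $T$, one can construct $G_1$ and a prefix-closed specification $K_1$ with one counter such that $P(S_1(H))=H\cap T$ for all $H\subseteq L_0$. Moreover, $\varepsilon\in H$ implies $\varepsilon\in S_1(H)$.

*Proof.* Take the transitions $\tau$ of the net as private controllable events. The plant $G_1$ repeatedly performs an arbitrary $\tau$ followed by the label of $\tau$. Encode a run with transitions $\tau_j$ and labels $a_j$ as $\tau_1a_1\cdots\tau_ma_m$. Let $K_1$ consist of the prefixes of encodings that lie in $L_1$. It is marked by a counter generator with one counter, and $P(K_1)\subseteq T$.

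Let $N\subseteq K_1$ consist of the encodings of runs with label in $H$. An uncontrollable event is enabled in the plant only directly after some $\tau$, and it is then the label of $\tau$. Hence $N$ is controllable and $N\subseteq S_1(H)$. Finally, $P(N)=H\cap T$, and $\varepsilon\in N$ if $\varepsilon\in H$. ∎

**Proposition 16.** No primitive recursive algorithm decides the emptiness of $\sup\mathrm{cC}$, or whether $\varepsilon\in\sup\mathrm{cC}$, even if all $K_i$ are prefix-closed and there is only one counter.

*Proof.* The two questions are equivalent by Theorem 14. Apply Lemma 15 with $n=1$, $E_u=E_k$ and $K_0=L_0=E_k^*$. A nonempty consistent $H$ satisfies $\overline H=E_k^*$ and $H\subseteq T$, so $T=E_k^*$. Conversely, if $T=E_k^*$, then $E_k^*$ is consistent. Lemma 21 completes the proof. ∎

We now show that the restrictions of Theorems 11 and 14 cannot both be dropped.

**Theorem 17.** For instances of Problem 2, the questions "$\varepsilon\in\sup\mathrm{cC}$" and "$\sup\mathrm{cC}\neq\emptyset$" are $\Sigma^0_1$-complete. This holds even if $n=2$, $K_0$ is regular and prefix-closed, $K_1$ is prefix-closed with one counter, and $K_2$ is regular. In particular, a constant $\kappa$ as in Theorem 8 cannot be computed from the instance.

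*Proof.* Both questions are in $\Sigma_1^0$ by Theorem 13. We reduce from the halting problem for deterministic two-counter machines started with both counters zero, see Minsky (1967).

*Step 1: replacing zero tests by resets.* Build a graph whose vertices are the locations of the machine and two new vertices $\alpha,\beta$. Its edges act on three counters $m_1,m_2,m_3$.

- An edge from $\alpha$ to $\beta$ resets all counters. A loop at $\beta$ increments $m_3$. An edge without effect leads from $\beta$ to the start location.
- An increment of $m_j$ becomes an edge that moves one unit from $m_3$ to $m_j$.
- A test of $m_j$ becomes two edges. The decrementing branch moves one unit from $m_j$ to $m_3$, and the zero branch resets $m_j$.
- At the halting location, two loops move one unit from $m_1$ or $m_2$ to $m_3$. An edge $h$ resets $m_1$ and $m_2$ and leads to the start location.

An infinite path from $\alpha$ is *good* if no counter becomes negative and $h$ occurs infinitely often. We claim that a good path exists if and only if the machine halts.

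If it halts, load $m_3$ with the maximum of $m_1+m_2$ during the computation. Then repeatedly simulate the computation, return all units to $m_3$, and take $h$.

Conversely, along a good path the sum $m_1+m_2+m_3$ does not increase once $\beta$ is left, so it is eventually constant. From then on, only counters with value zero are reset. A later segment between two consecutive occurrences of $h$ therefore follows the computation of the machine to the halting location.

*Step 2: the instance.* Let $\Delta$ be the set of edges, taken as controllable events. Let $E_k=\Delta\cup\{u_1,u_2,u_3\}$, where the $u_j$ are uncontrollable. The language $K_0=L_0$ consists of all finite paths $t$ from $\alpha$, and of all words $tu_j$ where $t$ is such a path and is nonempty.

Subsystem 1 is obtained by Lemma 15 from a net with states $\bot,1,2,3,\top$ and initial configuration $(\bot,0)$. For $e\in\Delta$ and $j=1,2,3$, its transitions are

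- $(\bot,e,0,\bot)$;
- $(\bot,e,0,j)$, if $e$ resets $m_j$;
- $(j,e,z,j)$, if $e$ does not reset $m_j$ and changes it by $z$;
- $(j,u_j,0,\top)$.

Its trace language $T$ contains $\Delta^*$. For a nonempty path $t$ from $\alpha$, we have $tu_j\in T$ if and only if $m_j$ stays nonnegative from its last reset in $t$ to the end of $t$. Hence an infinite path keeps all counters nonnegative if and only if $tu_j\in T$ for all its nonempty prefixes $t$ and all $j$.

The generator $G_2$ is over $E_k\cup\{v\}$, where $v$ is private and uncontrollable. Its states are $p,p',p''$. The state $p$ is initial, and $p$ and $p''$ are marked. Its transitions are
$$p\xrightarrow{\ \Delta\ }p,\qquad p\xrightarrow{\ u_j\ }p'',\qquad p\xrightarrow{\ v\ }p',\qquad p'\xrightarrow{\ \Delta\setminus\{h\}\ }p',\qquad p'\xrightarrow{\ h\ }p''.$$
Let $K_2=L_m(G_2)\cap L_2$.

*Step 3: a good path gives $\varepsilon\in\sup\mathrm{cC}$.* Let $H$ consist of the finite prefixes $t$ of a good path and the words $tu_j$ for nonempty prefixes $t$. It is prefix-closed and controllable wrt $L_0$, so $S_0(H)=H$. Since $H\subseteq T$, Lemma 15 gives $P(S_1(H))=H$ and $\varepsilon\in S_1(H)$.

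The language $K_2\cap P^{-1}(H)$ contains $H$. Its prefix closure is $L(G_2)\cap P^{-1}(H)$, because from $p'$ one can follow the path to the next $h$. This closure is controllable wrt $L_2$, since $H$ is controllable wrt $L_0$. Thus $H\subseteq S_2(H)$. Hence $H$ is consistent, and $\varepsilon\in\sup\mathrm{cC}$ by Proposition 5.

*Step 4: $\sup\mathrm{cC}\ne\emptyset$ gives a good path.* Now $M_0\ne\emptyset$, and $\overline{M_0}\subseteq T$ by Lemma 15. Let $t\in\overline{M_0}\cap\Delta^*$. We show that $t\in\overline{M_2}$, which is clear for $t=\varepsilon$. If $t\neq\varepsilon$, controllability gives $tu_j\in\overline{M_0}=P(\overline{M_2})$ for all $j$. The only word of $L(G_2)$ with projection $tu_1$ is $tu_1$ itself, so $t\in\overline{M_2}$.

By controllability, $tv\in\overline{M_2}$. Every extension of $tv$ in $M_2$ has the form $tvt'h$ with $t'\in\Delta^*$, and then $tt'h\in M_0$. Starting from $\varepsilon$ and repeating this argument, we obtain an infinite path with infinitely many occurrences of $h$. All its nonempty prefixes $t$ satisfy $tu_j\in\overline{M_0}\subseteq T$, so it is good.

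Both questions are thus equivalent to halting. If $\kappa$ were computable, the algorithm of Theorem 13(2) would decide the first one. ∎

## 7. Conclusion

For finite plants and products of counter specifications, the supremal conditionally controllable sublanguage is recursive, and it is the union of the solutions that have a finite-state coordinator. No hypothesis on the local supervisors is needed. A single algorithm decides membership if the counters belong to the coordinator specification, and another does so if all parts are prefix-closed. No algorithm covers all instances.

Like the theorem they extend, these results concern the supremal language and its components. They do not assert that the components are nonconflicting or that the language is conditionally closed. Coordinators for nonblockingness in the presence of counters remain to be studied.

## Auxiliary results

A quasi-order is a *well-quasi-order* if every infinite sequence has an element that is below a later one. A well-quasi-ordered set has a finite subset such that every element is above one of its members. A product of two well-quasi-orders is a well-quasi-order. The following standard facts follow from the lemmas of Dickson (1913) and Higman (1952).

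**Lemma 18.** Let $C$ be a finite disjoint union of sets $Q\times\mathbb N^d$. Every subset of $C$ has finitely many minimal elements, and each of its elements is above one of them. Every downward-closed subset is a finite union of sets $\{x\mid x\le(q,m)\}$ with $m\in(\mathbb N\cup\{\omega\})^d$. The downward-closed subsets are well-quasi-ordered by inclusion.

**Lemma 19** (Abdulla et al., 2013, Corollary 1 and Theorem 3). Consider a turn-based game on $Q\times\mathbb N^d$, where $Q$ is finite. Moves of Player 0 may increment or decrement counters, provided that these stay nonnegative. Moves of Player 1 depend on and change only the control state. For a parity condition on control states, and in particular for a Büchi condition, the winning set of Player 0 is upward closed and its minimal elements are computable.

The next result is due to Jančar et al. (1999) for trace languages. We include the argument for marked languages.

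**Lemma 20.** Given a regular language $H\subseteq E_k^*$ and a counter generator $A$ over a superset of $E_k$, it is decidable whether $H\subseteq P(L_m(A))$.

*Proof.* Let $D_t$ be the downward closure of the set of configurations reached by words with projection $t$. Then $t\in P(L_m(A))$ if and only if $D_t$ contains a marked configuration. By monotonicity,
$$D_{ta}={\downarrow}\{c\cdot ay\mid c\in D_t,\ P(y)=\varepsilon\}.$$
Split each rule into Petri net transitions, one for each minimal element of its guard. The construction of Karp and Miller (1969) then computes $D_\varepsilon$, and $D_{ta}$ from $D_t$, in the representation of Lemma 18.

Fix a complete deterministic automaton for $H$ and explore the tree $E_k^*$. Do not extend a word $t$ if it has a proper prefix $r$ that leads to the same state and satisfies $D_r\subseteq D_t$. The explored tree is finite by Lemma 18 and König's lemma. For such $r$ and $t$, if $tt'\in H\setminus P(L_m(A))$, then the shorter word $rt'$ also lies in this difference. Hence a shortest counterexample, if there is one, lies in the explored tree. ∎

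**Lemma 21** (Hofman and Totzke, 2014, Theorem 3). No primitive recursive algorithm decides whether the trace language of a given one-counter net contains all words over its alphabet.
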